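# Mean–shortfall optimization: Certificates without compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramponi and Campi showed that, at the minimizer of the empirical expected shortfall, the probability of exceeding the shortfall threshold has a universal Beta law. Their argument needs the observations outside the tail to have no influence on the decision. This fails once an estimated mean return enters the problem, and we prove a certificate for that case.

We assume that the losses are affine in $d$ variables ranging over a compact convex set, and that the $N$ observations are i.i.d. and non-degenerate. The objective is the average of the $k$ largest losses plus any symmetric convex term that is $(b/k)$-Lipschitz in each loss. Put $\alpha=k/N$ and $\ell=\ln(8N/\beta)$. With confidence $1-\beta$, the probability of exceeding the $k$th largest empirical loss differs from $\alpha$ by at most
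$$\sqrt{2\alpha(1-\alpha)\ell/N}+O\big((1+b)d^4\ell^4/N\big).$$
The leading term is free of the dimension, whereas uniform convergence introduces a factor $\sqrt d$. For bounded losses with bounded densities, $d^4$ improves to $d^{3/2}$, and the bounds on losses and densities enter only through a logarithm. Examples show that the bias can be of order $bd/N$, and that the certificate fails for general convex losses.

*Keywords:* Stochastic programming; Scenario approach; Expected shortfall; Mean–CVaR optimization; Distribution-free bounds

## 1. Introduction

The subject of this paper is the data-driven program
$$x_N^*\in\arg\min_{x\in\mathcal X}\Big\{\frac1k\sum_{i=1}^k L_{(i)}(x)+G\big(L_1(x),\dots,L_N(x)\big)+R(x)\Big\}.\tag{1}$$
Here $\mathcal X\subset\mathbb R^d$ is compact and convex. The $L_i(x)=L(x,\delta_i)$ are affine losses generated by i.i.d. scenarios, and $L_{(1)}(x)\ge\dots\ge L_{(N)}(x)$ are their ordered values. The first term is the empirical expected shortfall (ES, or CVaR). The function $G$ is symmetric, convex and $(b/k)$-Lipschitz in each argument, and $R$ is a fixed convex penalty.

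**Example 1.1 (Mean–shortfall portfolios).** Let $\delta$ be a vector of asset returns, $x$ a portfolio, and $L(x,\delta)=-\delta\cdot x$. An investor who cares about return as well as risk minimizes
$$\frac1k\sum_{i=1}^kL_{(i)}(x)+\frac\gamma N\sum_{i=1}^NL_i(x),\qquad\gamma>0.\tag{2}$$
This is (1) with $b=\gamma k/N$. It is the Lagrangian form of the model of Rockafellar and Uryasev (2000), with both the tail and the mean estimated from one record of returns. Its sensitivity to estimation error is documented by Lim, Shanthikumar, and Vahn (2011).

For $G=R=0$, Ramponi and Campi (2018) proved that the probability of a new loss exceeding $L_{(k+d)}(x_N^*)$ has a Beta law, whatever the distribution of the scenarios. The dimension shifts the rank by $d$ and does not inflate the fluctuations. The reason is *compression*: $k+d$ observations determine the solution, and the others act as a test set.

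In (2) every observation generally moves the solution. An observation can even move it so far that its own loss drops below the threshold. We show that the dimension nevertheless stays out of the leading term. Let $\mathrm{PS}_N$ be the probability that a new loss exceeds $L_{(k)}(x_N^*)$. Under the non-degeneracy condition of Ramponi and Campi, and no other condition on the distribution,
$$|\mathrm{PS}_N-\alpha|\le\sqrt{\frac{2\alpha(1-\alpha)\ell}{N}}+C\,\frac{(1+b)d^4\ell^4}{N}\quad\text{with confidence }1-\beta,\tag{3}$$
where $\alpha=k/N$, $\ell=\ln(8N/\beta)$, and $C$ is an absolute constant. The first term is the one obtained for a decision fixed in advance, except that $\ell$ replaces $\ln(2/\beta)$. A second bound replaces $d^4$ by $d^{3/2}$, at the price of a logarithmic factor and of a condition that can be checked on the sample.

These are inequalities rather than exact laws. We do not compute $C$, and we do not claim that the powers of $d$ are optimal.

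### 1.1. Structure of the paper

Section 2 fixes the setting, shows that general convex losses cannot be allowed, and reviews earlier work. Section 3 proves the certificates. Section 4 describes further objectives that are covered and gives a lower bound. Section 5 returns to portfolios, and Section 6 concludes.

## 2. Definitions and problem position

Let $d\ge1$, and let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. The scenarios $\delta_1,\dots,\delta_N$ are independent draws from $(\Delta,\mathcal F,\mathsf P)$, and $L(\cdot,\delta)$ is affine for every $\delta$. We take $1\le k\le N-1$. The function $R:\mathcal X\to\mathbb R$ is convex and continuous. The function $G:\mathbb R^N\to\mathbb R$ is convex, invariant under permutations, and satisfies
$$|G(v)-G(v')|\le\frac bk\,\|v-v'\|_1\tag{4}$$
for some $b\ge0$.

The minimizer in (1) need not be unique. Any selection that does not depend on the order of the sample is allowed. Measurability of this selection, and of the quantities built from it, is assumed throughout. Define
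$$t_N^*=L_{(k)}(x_N^*),\qquad \mathrm{PS}_N=\mathsf P\{\delta:L(x_N^*,\delta)>t_N^*\}.$$

**Assumption 2.1 (Non-degeneracy).** For $d+2$ independent scenarios, almost surely there is no $x\in\mathcal X$ at which all $d+2$ losses are equal.

This is Assumption 3.2 of Ramponi and Campi (2018). It implies that $L(x,\cdot)$ has no atoms for any $x$.

Their theorem holds for all convex losses. The next example shows that, for convex losses, an arbitrarily small mean term can destroy the guarantee. It adapts a construction of Feldman (2016).

**Example 2.1 (Convex losses).** Consider (2) on the unit disc, with any $\gamma>0$. Let $\delta=(m,U)$, where $m$ and $U$ are independent and uniform on $\{1,\dots,M\}$ and $[0,1]$. Start from the losses $4m+U+g_m\cdot x$, where $\|g_m\|\le1$.

Suppose that the sampled values of $m$ form a set $\Sigma$ of $N$ distinct numbers, which has probability at least $1-N^2/M$. The order of the losses is then the same at every $x$. So the objective is a constant plus $v_\Sigma\cdot x$, where $v_\Sigma$ is a combination of the $g_m$, $m\in\Sigma$, with positive coefficients. For generic $g_m$, the minimizers $x_\Sigma=-v_\Sigma/\|v_\Sigma\|$ are distinct. Choose $\rho<1$ larger than all their pairwise inner products, and set
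$$L(x,\delta)=4m+U+g_m\cdot x+\frac{4M+3}{1-\rho}\sum_{\Sigma\not\ni m}(x\cdot x_\Sigma-\rho)_+ .$$
The added term is convex and nonnegative, and it vanishes at $x_\Sigma$ when $m\in\Sigma$. Hence $x_\Sigma$ remains the unique solution. At this point, every scenario with $m\notin\Sigma$ has a loss larger than all the observed ones. Therefore $\mathrm{PS}_N\ge1-N/M$, which tends to one as $M\to\infty$.

Assumption 2.1 holds. Equality of four losses would place three differences of the $U$'s in a Lipschitz image of the disc, which is a null set in $\mathbb R^3$.

### 2.1. Comparison with the literature

Scenario theory obtains its certificates from a small subsample that determines the decision. This is the case for the Beta and Dirichlet laws of Campi and Garatti (2008), Ramponi and Campi (2018), and Arici et al. (2021). It is also the case for the bounds in terms of observed complexity of Garatti and Campi (2022) and Calafiore (2026). For (2) that complexity can equal $N$, and the bounds are then void.

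The general tool that remains is uniform convergence over half-spaces (see Boucheron, Bousquet, & Lugosi, 2005). Up to logarithms, it gives a deviation of order $\sqrt{dk}/N$. Duchi (2025) obtains this rate for the coverage of quantile regression. For $\alpha\le1/2$ and bounded $b$, and ignoring logarithms, the results compare as follows.

| Result | Bound on $N\lvert\mathrm{PS}_N-\alpha\rvert$ | Of order $\sqrt k$ when |
|---|---|---|
| Uniform convergence | $\sqrt{dk}+d$ | $d$ is bounded |
| Theorem 3.1(i) | $\sqrt k+d^4$ | $d\lesssim k^{1/8}$ |
| Corollary 3.1 (bounded losses and densities) | $\sqrt k+d^{3/2}$ | $d\lesssim k^{1/3}$ |

Gibbs, Cherian, and Candès (2025) relate the leave-one-out coverage of quantile regression to the signs of its dual variables. That relation relies on the loss having slopes of opposite signs on the two sides of its kink. In (2) both slopes are positive.

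Several ingredients of our proof are borrowed. Proposition 3.1 extends the partition argument used by Campi and Garatti (2008) and by Ramponi and Campi (2018). Proposition 3.2 uses exponential weights in the manner of Littlestone and Warmuth (1994). Proposition 3.3 uses Gibbs measures along a temperature path, as in Kalai and Vempala (2006). The new step is to use the kinks of the ES term in place of compression.

## 3. Probabilistic certificates

Proposition 3.1 derives a certificate from a system of weights on the scenarios. Propositions 3.2 and 3.3 construct such weights in two ways, and Theorem 3.1 collects the results.

Assumption 2.1 is in force throughout. We fix $\beta\in(0,1)$ and write
$$a=1+b,\qquad p=d+1,\qquad \ell=\ln(8N/\beta).$$
The letter $C$ denotes absolute constants whose value may change.

For $y=(x,t)\in\mathcal X\times\mathbb R$, put
$$r_\delta(y)=L(x,\delta)-t,\qquad A(y)=\{\delta:r_\delta(y)>0\}.$$
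A *sample* $S$ is a set of $N$ indices from a list of scenarios. A subscript $i$ stands for $\delta_i$. We write $z_S=(x_N^*,t_N^*)$ for the solution and threshold computed from $S$, so that $\mathrm{PS}_N=\mathsf P(A(z_S))$. Let $\mathsf n_S$ be the counting measure of the sample on $\Delta$, and let
$$\nu_S=N\mathsf P+\mathsf n_S.$$

Let $\mathcal C$ be the class of all Boolean combinations of four sets of the form $\{r_\delta(y)>0\}$ or $\{r_\delta(y)\ge0\}$. Let $I=C_0d\ell$, where $C_0\ge1$ is a sufficiently large absolute constant. A sample is *regular* if no $d+2$ of its losses are equal at a common point and
$$N\mathsf P(B)\le2\mathsf n_S(B)+I,\qquad \mathsf n_S(B)\le2N\mathsf P(B)+I\qquad\text{for all }B\in\mathcal C.\tag{5}$$

**Lemma 3.1.** *A sample is regular with probability at least $1-\beta/2$.*

*Proof.* The sets generating $\mathcal C$ are half-spaces in the $d+1$ coefficients of $L(\cdot,\delta)$. By Sauer's lemma, $\mathcal C$ has at most $\Pi=2^{16}(2N+1)^{4(d+2)}$ traces on $2N$ points. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With $\xi=4\ln(16\Pi/\beta)$, each of
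$$N\mathsf P(B)-\mathsf n_S(B)\le\sqrt{\xi N\mathsf P(B)},\qquad \mathsf n_S(B)-N\mathsf P(B)\le\sqrt{\xi\,\mathsf n_S(B)}$$
holds for all $B\in\mathcal C$ with probability at least $1-\beta/4$. The inequality $\sqrt{uv}\le(u+v)/2$ gives (5). $\square$

For $H>0$, let $\mathcal G_H$ be the set of regular samples with $|L_i|\le H$ on $\mathcal X$ for all $i\in S$. Put $Z=\mathcal X\times[-H,H]\subset\mathbb R^p$ and
$$F_S(y)=kt+\sum_{i\in S}r_i(y)_++kG\big((L_i(x))_{i\in S}\big)+kR(x).$$
For fixed $x$, the first two terms are minimized at $t=L_{(k)}(x)$, where they equal the sum of the $k$ largest losses. So, for $S\in\mathcal G_H$, the point $z_S$ minimizes the convex function $F_S$ on $Z$.

Define the *crossing depth*
$$\chi^S_\delta(y)=|r_\delta(y)|\,\mathbf 1\{r_\delta(y)\,r_\delta(z_S)<0\}.$$

**Lemma 3.2.** *Let $S,S'\in\mathcal G_H$, $y\in Z$ and $\theta>0$. Then*
$$|F_S(y)-F_{S'}(y)|\le a\sum_{i\in S\triangle S'}|r_i(y)|,\tag{6}$$
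$$\int\min\{1,\chi^S_\delta(y)/\theta\}\,d\nu_S(\delta)\le\frac{3\,(F_S(y)-F_S(z_S))}{\theta}+I.\tag{7}$$

*Proof.* Pair the elements of $S\setminus S'$ with those of $S'\setminus S$. Since $|L_i-L_j|\le|r_i|+|r_j|$, inequality (6) follows from (4) and the symmetry of $G$.

Each function $(r_i)_+-\chi_i^S$ equals $0$, $r_i$ or $(r_i)_+$. Hence $F_S-\sum_{i\in S}\chi_i^S$ is convex. It agrees with $F_S$ near $z_S$, so $z_S$ minimizes it. Therefore
$$\sum_{i\in S}\chi_i^S(y)\le F_S(y)-F_S(z_S).$$
For $u\in(0,1)$, the set $B_u=\{\delta:\chi^S_\delta(y)>u\theta\}$ belongs to $\mathcal C$. By (5), $\nu_S(B_u)\le3\mathsf n_S(B_u)+I$. Integrating over $u$ gives (7). $\square$

**Definition 3.1.** Two different samples $S,S'$ are *opposed* if
$$r_i(z_S)\,r_i(z_{S'})<0\qquad\text{for every }i\in S\triangle S'.$$
A set $\mathcal G$ of samples has *separating weights of mass $D$* if there are functions $W_S:\Delta\to[0,\infty]$, for $S\in\mathcal G$, such that $\int W_S\,d\nu_S\le D$ and
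$$\sum_{i\in S\triangle S'}\big(W_S(\delta_i)+W_{S'}(\delta_i)\big)\ge2\qquad\text{whenever }S,S'\in\mathcal G\text{ are opposed.}\tag{8}$$
Both $W_S$ and membership in $\mathcal G$ must depend only on the unordered scenarios in $S$.

**Proposition 3.1.** *If a set $\mathcal G$ of regular samples has separating weights of mass $D$, then*
$$\mathsf P^N\Big\{S\in\mathcal G,\ |\mathrm{PS}_N-\alpha|>\sqrt{\frac{2\alpha(1-\alpha)\ell}{N}}+\frac{72(D+p)\ell}{N}\Big\}\le\frac\beta2.$$

*Proof.* Add $\mathbf 1\{r_\delta(z_S)=0\}$ to $W_S$. The mass is now at most $D'=D+p$. Put $\tau=1/(2D')\le1/4$. We first bound the upper deviation.

*Step 1: a counting inequality.* Fix $u\in(\alpha,1)$ and an integer $j$ with $1\le j\le\tau N(1-u)$. Let $m=\lfloor ju/(1-u)\rfloor$. Draw $N+m$ scenarios, and let $O$ be the set of the last $j+m$ indices. For $J\subset O$ with $|J|=j$, let $S_J$ consist of $J$ and the first $N-j$ indices. Say that $J$ *succeeds* if $S_J\in\mathcal G$ and
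$$r_i(z_{S_J})\le0\ \ (i\in J),\qquad r_i(z_{S_J})>0\ \ (i\in O\setminus J),\qquad\sum_{i\in O}W_{S_J}(\delta_i)<1.$$
The third condition makes the inequalities in the first strict. Two successful sets would therefore give opposed samples that violate (8). So at most one set succeeds, and by symmetry a given $J$ succeeds with probability at most $\binom{j+m}{j}^{-1}$.

Now condition on the unordered sample $S_J$, and suppose that $S_J\in\mathcal G$ and $\mathrm{PS}_N\ge u$. The set $J$ is a uniformly distributed $j$-subset of the sample. The $m$ scenarios in $O\setminus J$ are fresh draws from $\mathsf P$. At least $N-k$ members of the sample have $r_i(z_{S_J})\le0$. Hence the two sign conditions hold with probability at least
$$u^m\prod_{i=0}^{j-1}\Big(1-\frac k{N-i}\Big).$$
Given the sign conditions, the expected value of $\sum_{i\in O}W_{S_J}(\delta_i)$ is at most
$$D'\max\Big\{\frac j{N-k},\frac m{Nu}\Big\}\le D'\tau=\frac12 .$$
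By Markov's inequality, the third condition then holds with probability at least $1/2$.

The integer $m$ is a mode of the binomial law with parameters $j+m$ and $u$. Also $j+m+1\le\tau N+1\le N$. Thus $\binom{j+m}{j}u^m(1-u)^j\ge1/N$. Comparing the upper and lower bounds on the probability of success gives
$$\mathsf P^N\{S\in\mathcal G,\ \mathrm{PS}_N\ge u\}\le2N\exp\Big(-\sum_{i=0}^{j-1}\varphi(i)\Big),\qquad\varphi(v)=\ln\frac{1-k/(N-v)}{1-u}.\tag{9}$$

*Step 2: the choice of $u$ and $j$.* Let
$$\eta=\sqrt{2\alpha(1-\alpha)\ell/N}+16D'\ell/N.$$
Suppose first that $1-\alpha<2\eta$. Since $2\sqrt{2(1-\alpha)\ell/N}\le(1-\alpha)/2+4\ell/N$, we get $1-\alpha<72D'\ell/N$. The upper deviation in the statement is then impossible.

Otherwise take $u=\alpha+\eta$, so that $1-u\ge(1-\alpha)/2\ge\eta$. The function $\varphi$ is decreasing and vanishes at $v^*=N\eta/u$. Direct integration gives
$$\int_0^{v^*}\varphi=N\Big(\alpha\ln\frac\alpha u+(1-\alpha)\ln\frac{1-\alpha}{1-u}\Big)=N\int_\alpha^u\frac{w-\alpha}{w(1-w)}\,dw\ge\frac{N\eta^2}{2u(1-\alpha)}.$$
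Let $v=\min\{v^*,\tau N(1-u)/2\}$ and $j=\lceil v\rceil$. This $j$ is admissible because $\tau N(1-u)\ge\tau N\eta\ge8\ell\ge2$. By monotonicity of $\varphi$,
$$\sum_{i<j}\varphi(i)\ge\frac v{v^*}\int_0^{v^*}\varphi\ge\min\Big\{\frac{N\eta^2}{2(\alpha(1-\alpha)+\eta)},\ \frac{\tau N\eta}{8}\Big\}\ge\ell.$$
The right side of (9) is therefore at most $2Ne^{-\ell}=\beta/4$.

*Step 3: the lower deviation.* At least $k$ members of the sample have $r_i(z_S)\ge0$. Since there are no atoms, $\mathsf P\{r_\delta(z_S)<0\}=1-\mathrm{PS}_N$. Steps 1 and 2 thus apply with $r$, $k$ and $\mathrm{PS}_N$ replaced by $-r$, $N-k$ and $1-\mathrm{PS}_N$. $\square$

The first construction of weights needs no information on the size of the losses. At a suitable level, the objectives of two opposed samples have almost the same sublevel set. This set lets both samples form nearly the same prediction of which scenarios lie above the threshold. On each scenario in $S\triangle S'$, one of the two must disagree with that prediction.

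**Proposition 3.2.** *For every $H$, the set $\mathcal G_H$ has separating weights of mass $Cad^4\ell^3$.*

*Proof. Step 1: construction.* The sets $A(y)$ form a class of VC dimension at most $d+2$. By Haussler (1995), a family of such sets at mutual $\mathsf P$-distances greater than $1/N$ has at most $e(d+3)(2eN)^{d+2}$ members. So, for $C_0$ large, there is a set $\mathcal N\subset Z$ with $|\mathcal N|\le e^I$ and the following property: every $y\in Z$ has some $\sigma\in\mathcal N$ with $\mathsf P(A(y)\triangle A(\sigma))\le1/N$. This set does not depend on the sample. Put
$$\varepsilon=\frac1{2I},\qquad\Gamma=40(p+1)aI.$$

Fix $S\in\mathcal G_H$ and drop it from the notation. For $s>0$, define
$$K_s=\{y\in Z:F(y)\le F(z)+s\},$$
$$w_\delta(s)=\frac{\max_{K_s}r_\delta-\min_{K_s}r_\delta}{s},\qquad u_\delta(s)=\min\Big\{1,\frac{a\,w_\delta(s)}\varepsilon\Big\}.$$
The function $s\,w_\delta(s)$ is nonnegative, concave and bounded. Hence $w_\delta$ is continuous and nonincreasing, and it tends to $0$ as $s\to\infty$.

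For $\sigma\in\mathcal N$, let $B_\sigma=A(z)\triangle A(\sigma)$ and
$$\mathcal E_s(\sigma)=\frac1\Gamma\int_{B_\sigma}u_\delta(s)\,d\nu(\delta),\qquad M_s=\sum_{\sigma\in\mathcal N}e^{-\mathcal E_s(\sigma)},\qquad\mu_s(\sigma)=\frac{e^{-\mathcal E_s(\sigma)}}{M_s}.$$
By (5), some $\sigma$ has $\nu(B_\sigma)\le3+I\le\Gamma$. Thus $e^{-1}\le M_s\le e^I$. The weights are
$$W(\delta)=8e^3\sup_{s>0}\ u_\delta(s)\,\mu_s\{\sigma:\delta\in B_\sigma\}.$$

*Step 2: the mass.* Group the values of $s$ according to $\lfloor\ln M_s\rfloor$. There are at most $I+2$ groups. Every term of $M_s$ is nondecreasing in $s$, so within one group $\sum_\sigma\sup_s\mu_s(\sigma)\le e$. Consequently
$$\sum_\sigma\sup_{s>0}\mu_s(\sigma)\le e(I+2).$$
For every $\sigma$ and $\lambda>0$, monotone convergence gives
$$\int_{B_\sigma}\ \sup_{s:\,\mathcal E_s(\sigma)\le\lambda}u_\delta(s)\,d\nu\le\Gamma\lambda.$$
For each $\sigma$, split the values of $s$ into the range $\mathcal E_s(\sigma)\le I+1$ and the ranges $I+n<\mathcal E_s(\sigma)\le I+n+1$, for $n\ge1$. On the $n$th of these, $\mu_s(\sigma)\le e^{1-I-n}$. It follows that
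$$\frac1{8e^3}\int W\,d\nu\le\Gamma(I+1)\,e(I+2)+\Gamma\sum_{n\ge1}(I+n+1)e^{1-n}\le C\,\Gamma I^2 .$$
This is at most $Cad^4\ell^3$.

*Step 3: a common level.* Let $S,S'\in\mathcal G_H$ be opposed, and put $T=S\triangle S'$. Primes refer to $S'$. Define
$$g(s)=a\max\Big\{\sum_{i\in T}w_i(s),\ \sum_{i\in T}w_i'(s)\Big\},\qquad\rho=a\sum_{i\in T}|r_i(z)-r_i(z')|>0.$$
Let $f=F(z')-F(z)$. Optimality of $z'$, inequality (6) and opposition give
$$f\le\big(F(z')-F'(z')\big)+\big(F'(z)-F(z)\big)\le a\sum_{i\in T}\big(|r_i(z')|+|r_i(z)|\big)=\rho.$$

Suppose that $g(s)\le\varepsilon$. If $f>s$, then $z,z'\in K_f$ implies $f\le\rho\le f\,g(f)\le\varepsilon f$, which is impossible. So $z'\in K_s$, and symmetrically $z\in K'_s$. In particular $\rho\le\varepsilon s$. Hence $g(s)>\varepsilon$ for small $s$, and by continuity there is an $s$ with $g(s)=\varepsilon$. Fix this $s$, and omit it from $u$, $\mathcal E$, $M$ and $\mu$.

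Each $r_i$ with $i\in T$ vanishes somewhere on the segment $[z,z']\subset K_s$. So $|r_i|\le s\,w_i(s)$ on $K_s$, and (6) gives $|F-F'|\le\varepsilon s$ there. For $y\in K_s$ we obtain
$$F'(y)-F'(z')\le F(y)-F(z')+2\varepsilon s\le(1+2\varepsilon)s.\tag{10}$$
Thus $K_s\subset K'_{(1+2\varepsilon)s}$, which implies $w_\delta(s)\le(1+2\varepsilon)w'_\delta(s)$ for every $\delta$. The same holds with the samples exchanged. Hence
$$u_\delta\le(1+1/I)\,u'_\delta,\qquad u'_\delta\le(1+1/I)\,u_\delta,\qquad\max\Big\{\sum_{i\in T}u_i,\ \sum_{i\in T}u_i'\Big\}=1.\tag{11}$$

*Step 4: the two solutions disagree on little weight.* Let $B=A(z)\triangle A(z')$ and $\nu_0=N\mathsf P+\mathsf n_{S\cap S'}$. Note that $\nu_0\le\nu$ and $\nu_0\le\nu'$.

Let $v_0,\dots,v_p$ be the vertices of a simplex of maximal volume in $K_s$. By maximality, every point of $K_s$ has barycentric coordinates of absolute value at most one. Therefore
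$$s\,w_\delta(s)\le2\sum_{n=0}^p|r_\delta(v_n)|.$$
The scenarios with $r_\delta(z)\,r_\delta(z')=0$ have $\nu_0$-mass at most $2p$. Every other $\delta\in B$ satisfies $|r_\delta|=\chi_\delta+\chi'_\delta$ on $Z$. With $\theta=\varepsilon s/(2a)$, such a scenario has
$$u_\delta\le\sum_{n=0}^p\Big(\min\{1,\chi_\delta(v_n)/\theta\}+\min\{1,\chi'_\delta(v_n)/\theta\}\Big).$$
Apply (7) to both samples. At $v_n$, the excess of $F$ over its minimum is at most $s$. By (10), that of $F'$ is at most $2s$. We obtain
$$\int_Bu_\delta\,d\nu_0\le2p+(p+1)\Big(\frac{9s}\theta+2I\Big)\le\Gamma-1.\tag{12}$$

*Step 5: the predictions overlap.* We have $B_\sigma\subset B\cup B'_\sigma$. By (11), the indices in $T$ contribute at most one to $\int u_\delta\,d\nu$. Thus (11) and (12) give
$$\mathcal E(\sigma)\le1+(1+1/I)\,\mathcal E'(\sigma),$$
and the same inequality holds with the samples exchanged.

Assume without loss of generality that $M\ge M'$. The set $\{\sigma:\mathcal E(\sigma)\le I+2\}$ has $\mu$-probability at least $1-e^{-1}>1/2$. On this set $\mathcal E'\le\mathcal E+3$, because $I\ge2$. So $\mu'\ge e^{-3}\mu$ there, and
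$$\sum_\sigma\min\{\mu(\sigma),\mu'(\sigma)\}\ge e^{-3}/2.$$
For $i\in T$ and any $\sigma$, the scenario $\delta_i$ lies in exactly one of $B_\sigma$ and $B'_\sigma$. Therefore
$$\sum_{i\in T}\big(W(\delta_i)+W'(\delta_i)\big)\ge8e^3\cdot\frac{e^{-3}}2\sum_{i\in T}\min\{u_i,u'_i\}\ge2,$$
where the last step uses (11). $\square$

The second construction gives a smaller power of $d$ when the losses do not crowd around the threshold. For $0<h\le H$ and $q\ge0$, let $\mathcal G_{H,h,q}$ be the set of samples in $\mathcal G_H$ that have at most $q$ indices with $|r_i(z_S)|\le h$.

**Proposition 3.3.** *If $d\le N$, the set $\mathcal G_{H,h,q}$ has separating weights of mass*
$$C\big(q+a\,d^{3/2}\ell\ln(NH/h)\big).$$

*Proof. Step 1: Gibbs measures.* Fix a sample. Let $\pi_s$ be the probability measure on $Z$ with density proportional to $e^{-F/s}$, and let $\mathsf E_s$ denote expectation under $\pi_s$.

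A random vector $Y\in\mathbb R^p$ with a log-concave density $f$ satisfies $\mathsf E\ln(\max f/f(Y))\le p$ and $\operatorname{Var}\ln f(Y)\le p$ (see Fradelizi, Madiman, & Wang, 2016). The derivative of $\pi_s(B)$ with respect to $\ln s$ is the covariance of $\mathbf 1_B$ and $F/s$. Hence, for every Borel set $B\subset Z$,
$$\mathsf E_sF-F(z)\le ps,\qquad|\pi_s(B)-\pi_{\tilde s}(B)|\le\tfrac12\sqrt p\,\big|\ln(\tilde s/s)\big|.\tag{13}$$

A real log-concave random variable $V$ satisfies $\|V\|_2\le C\|V\|_1$ (Borell, 1974). By Minkowski's inequality, the same holds under $\pi_s$ for any sum $Q$ of absolute values of affine functions. The Paley–Zygmund inequality then gives an absolute constant $c_0\in(0,1)$ with
$$\pi_s\{Q\ge\tfrac12\mathsf E_sQ\}\ge c_0.\tag{14}$$

Finally, let $Y\sim\pi_s$ and $\tilde Y=z+(1-1/p)(Y-z)$. By convexity, $F(\tilde Y)\le F(Y)$. So the density of $\tilde Y$ is at most $(1-1/p)^{-p}\le4$ times that of $\pi_s$. For affine $r$ we have $r(z)/p=r(\tilde Y)-(1-1/p)\,r(Y)$, and therefore
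$$|r(z)|\le5p\,\mathsf E_s|r|.\tag{15}$$

*Step 2: construction.* Put $c=c_0^2/2$, $s_0=ah/(5pc)$ and $s_1=4aNH/c$. For a large absolute constant $C_1$, define
$$W(\delta)=\mathbf 1\{|r_\delta(z)|\le h\}\cdot2+C_1\sqrt p\int_{s_0}^{2s_1}\mathsf E_s\min\{1,a\chi_\delta/s\}\,\frac{ds}s .$$
By (5), (7) and (13),
$$\int W\,d\nu\le6q+2I+C_1\sqrt p\,(3ap+I)\ln(40pNH/h),$$
which has the required order.

*Step 3: separation.* Let $S,S'$ be opposed, and put $T=S\triangle S'$. If $|r_i(z)|\le h$ for some $i\in T$, then (8) holds. Assume that this is not the case, and put
$$Q_1=a\sum_{i\in T}\chi_i,\qquad Q_2=a\sum_{i\in T}\chi_i',\qquad Q=Q_1+Q_2=a\sum_{i\in T}|r_i|.$$
The function $\max\{\mathsf E_sQ,\mathsf E'_sQ\}/s$ is continuous in $s$. By (15) it is at least $c$ at $s_0$. Since $Q\le4aNH$, it is at most $c$ at $s_1$. Choose $s\in[s_0,s_1]$ where it equals $c$. The remaining argument is symmetric, so assume that $\mathsf E_sQ=cs$.

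By (6),
$$\mathrm{KL}(\pi_s\|\pi'_s)+\mathrm{KL}(\pi'_s\|\pi_s)=\frac{\mathsf E_s(F'-F)-\mathsf E'_s(F'-F)}s\le2c .$$
Pinsker's inequality bounds the total variation distance between $\pi_s$ and $\pi'_s$ by $\sqrt{c/2}=c_0/2$. Together with (14), this gives
$$\pi_s\{Q_1\ge cs/4\}+\pi'_s\{Q_2\ge cs/4\}\ge c_0/2 .$$
Let $s\le\tilde s\le s\,e^{c_0/(4\sqrt p)}$, so that $\tilde s\le2s$. By (13), the same two events have total probability at least $c_0/4$ under $\pi_{\tilde s}$ and $\pi'_{\tilde s}$.

On the first event, $\sum_{i\in T}\min\{1,a\chi_i/\tilde s\}\ge c/8$. On the second, the same holds with $\chi_i'$. Integrating over $\tilde s$ gives
$$\sum_{i\in T}\big(W(\delta_i)+W'(\delta_i)\big)\ge C_1\sqrt p\cdot\frac{c_0}{4\sqrt p}\cdot\frac{c_0}4\cdot\frac c8,$$
which is at least $2$ for $C_1$ large. $\square$

We can now state the main result.

**Theorem 3.1.** *Consider Problem (1) in the setting of Section 2, with affine losses and under Assumption 2.1. Let $\beta\in(0,1)$, $\alpha=k/N$, $\ell=\ln(8N/\beta)$ and*
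$$\epsilon_0=\sqrt{2\alpha(1-\alpha)\ell/N}.$$
*There is an absolute constant $C$ for which the following statements hold.*

*(i) With probability at least $1-\beta$,*
$$|\mathrm{PS}_N-\alpha|\le\epsilon_0+C\,\frac{(1+b)\,d^4\ell^4}{N}.$$

*(ii) Fix $0<h\le H$ and $q\ge0$. Say that the sample passes the check if all its losses are bounded by $H$ in absolute value on $\mathcal X$, and at most $q$ of the values $L_i(x_N^*)$ lie within $h$ of $t_N^*$. Then, with probability at least $1-\beta$, either the sample fails the check or*
$$|\mathrm{PS}_N-\alpha|\le\epsilon_0+\frac{C\ell}N\Big(q+(1+b)\,d^{3/2}\,\ell\,\ln\frac{NH}h\Big).$$

*Proof.* For (i), apply Propositions 3.1 and 3.2 to $\mathcal G_H$. The resulting bound does not depend on $H$. As $H\to\infty$, the sets $\mathcal G_H$ increase to the set of all regular samples. Lemma 3.1 accounts for the other samples.

Statement (ii) is trivial if $d>N$. Otherwise it follows from Propositions 3.1 and 3.3 and Lemma 3.1. $\square$

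If $k+d\le N$, the theorem also holds for the probability of exceeding $L_{(k+d)}(x_N^*)$, the threshold used by Ramponi and Campi. Indeed, on regular samples, (5) shows that this probability differs from $\mathrm{PS}_N$ by at most $(4d+I)/N$.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $|L|\le H$ on $\mathcal X\times\Delta$. Suppose also that each $L(x,\cdot)$ has a density bounded by $\bar f$. Then, with probability at least $1-\beta$,*
$$|\mathrm{PS}_N-\alpha|\le\epsilon_0+C\,\frac{(1+b)\,d^{3/2}\ell^2\ln(2NH\bar f)}{N}.$$

*Proof.* Since $2H\bar f\ge1$, we may take $h=1/(2N\bar f)$. By (5), every regular sample has at most $q=2+I$ losses within $h$ of the threshold. So every regular sample belongs to $\mathcal G_{H,h,q}$, and the proof of (ii) applies. $\square$

## 4. Uses and limits of the results

### 4.1. Other objectives

*Spectral risk measures.* Consider the objective $\sum_ic_iL_{(i)}(x)$, where $c_1\ge\dots\ge c_N$ and $c_k>c_{k+1}$. After division by $k(c_k-c_{k+1})$, it has the form (1) with
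$$b=\frac{\max_i|c_i|}{c_k-c_{k+1}}.$$
The theorem therefore applies at every rank where the weights jump. In particular, it applies at each level of a mixture of expected shortfalls.

*A target return.* Suppose that the empirical ES is minimized subject to $\frac1N\sum_iL_i(x)\le-\rho$, and fix $\gamma>0$ in advance. If this problem has a Lagrange multiplier not exceeding $\gamma$, its solution also solves (1) with $R=0$ and
$$G(v)=\gamma\Big(\frac1N\sum_iv_i+\rho\Big)_+,\qquad b=\gamma\alpha.$$
Hence the probability that such a multiplier exists while the bound in Theorem 3.1(i) fails is at most $\beta$.

### 4.2. The price of the mean term

The remainder in Theorem 3.1 grows with both $b$ and $d$. The next result shows that the bias does too.

**Proposition 4.1.** *There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$ be an integer, and suppose that $db^2\le k\le N/4$. Then some instance of (1), with $G(v)=(b/k)\sum_iv_i$ and linear $R$, satisfies the assumptions of Corollary 3.1 with $H=2$ and $\bar f=1$, and has*
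$$\mathsf E[\mathrm{PS}_N]\ge\alpha+\frac{bd}{60N}.$$

*Proof.* Put $\lambda=b^2$, $\mathcal X=[-1,1]^d$ and $R(x)=(b\lambda/k)\sum_jx_j$. A scenario consists of a class $j\in\{0,\dots,d\}$ and an independent variable $U$, uniform on $[0,1]$. Each class $j\ge1$ has probability $\lambda/N$, so class $0$ has probability $p_0\ge3/4$. The loss is $U-x_j$, with $x_0=0$. Among $d+2$ scenarios two share a class, so Assumption 2.1 holds.

Let $n_j$ be the number of observations in class $j$. For $j\ge1$, put
$$\theta_j=\min\{n_j,\ b(\lambda-n_j)_+\},\qquad\Theta=\sum_{j\ge1}\theta_j<k,$$
and let $\theta_0=k-\Theta$. Up to a constant,
$$F(x,t)=\sum_{j=0}^d\Big[\theta_j(x_j+t)+\sum_{i\text{ in class }j}(U_i-x_j-t)_+\Big]+\sum_{j=1}^d\big(b(\lambda-n_j)-\theta_j\big)x_j .$$

If $n_0\ge k$, all these terms can be minimized at once. Take $t$ to be the $\theta_0$th largest $U_i$ in class $0$. If the coefficient of $x_j$ in the last sum is positive, then $\theta_j=n_j$, and we take $x_j=-1$. If it is negative, then $\theta_j=0$, and we take $x_j=1$. If it is zero, we choose $x_j+t\in[0,1]$ to minimize the $j$th bracket.

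Every solution therefore minimizes every bracket. So, when $\theta_j\ge1$, the value $x_j+t$ is at most the $\theta_j$th largest $U_i$ in class $j$. On the event $n_0\ge k$, this yields
$$\mathsf E[\mathrm{PS}_N\mid n_0,\dots,n_d]\ge p_0\frac{k-\Theta}{n_0+1}+\frac\lambda N\sum_{j\ge1}\frac{\theta_j}{n_j+1}.$$
The right side never exceeds $k+1$, and Hoeffding's inequality gives $\mathsf P^N\{n_0<k\}\le e^{-N/2}$.

Write $\mathsf E^+$ for expectation with $N+1$ observations. The multinomial formula gives
$$(N+1)p_0\,\mathsf E\frac{k-\Theta}{n_0+1}=\mathsf E^+\big[(k-\Theta)\mathbf 1\{n_0\ge1\}\big]\ge k-d\,\mathsf E\theta_1-d-1.$$
Here we used that one more observation raises $\theta_1$ by at most one. For $b_0$ large, it follows that
$$(N+1)\,\mathsf E[\mathrm{PS}_N]\ge k+d\,\mathsf E\Big[\theta_1\frac{\lambda-1-n_1}{n_1+1}\Big]-d-2 .$$
The expression in brackets is nonnegative. It is at least $(b-1)/2$ when $1\le n_1\le\lambda-b$.

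The binomial variable $n_1$ has mean $\lambda$ and standard deviation between $b\sqrt3/2$ and $b$. By the Berry–Esseen theorem, the event $1\le n_1\le\lambda-b$ has probability at least $1/10$ for $b_0$ large. Enlarging $b_0$ if necessary, we get $(N+1)\mathsf E[\mathrm{PS}_N]\ge k+1+bd/30$, which implies the claim. $\square$

For $b$ of order $\sqrt{k/d}$, this bias is of order $\sqrt{dk}/N$, the uniform convergence rate. An improvement on that rate is thus possible only when the ES term carries enough weight in the objective.

## 5. Application example: mean–shortfall portfolios

We return to Example 1.1, with $n\ge2$ assets and portfolios in the unit simplex.

**Proposition 5.1.** *Suppose that the return vectors are i.i.d. and have a density on $\mathbb R^n$. Then the solution of (2) satisfies, with probability at least $1-\beta$,*
$$|\mathrm{PS}_N-\alpha|\le\epsilon_0+C\,\frac{(1+\gamma\alpha)\,n^4\ell^4}{N}.$$
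*Suppose in addition that all asset returns lie in $[-H,H]$, and that every portfolio return has a density bounded by $\bar f$. Then $n^4\ell^4$ can be replaced by $n^{3/2}\ell^2\ln(2NH\bar f)$.*

*Proof.* Identify the affine hull of the simplex with $\mathbb R^d$, where $d=n-1$. If $n+1$ losses are equal at some portfolio, then $n+1$ return vectors lie on one affine hyperplane of $\mathbb R^n$. This has probability zero, so Assumption 2.1 holds. Apply Theorem 3.1(i) and Corollary 3.1 with $b=\gamma\alpha$. $\square$

The first bound needs no moment condition. It holds even when the mean return that (2) tries to estimate does not exist. The mean term changes the remainder by the factor $1+\gamma\alpha$, which is at most $2$ when $\alpha=5\%$ and $\gamma\le20$.

## 6. Conclusions

For affine, non-degenerate losses and i.i.d. data, an ES term in the objective is enough to certify the probability of shortfall with a leading term free of the dimension. The rest of the objective may be any symmetric convex Lipschitz function of all the losses, so no compression is needed. For general convex losses the statement is false, already in dimension two.

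Two questions remain open. The lower bound on the bias is linear in $d$, while our remainders contain $d^{3/2}$ or $d^4$. We also do not know whether the $\ln N$ in the leading term can be removed.
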